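# Variable Selection at No Extra Data Cost for Sparse Polynomial Systems of Degree at Least Three with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** - A polynomial system of degree $L$ in which $s$ of $q$ candidate variables contribute has $M=\binom{s+L}{L}$ unknown coefficients. The Lasso can need order $M\log q$ samples to find these variables. We show that for fixed $L\ge3$ this overhead can be removed in polynomial time. We assume Gaussian noise, Gaussian inputs with a known and well conditioned covariance, and a known $s$ that exceeds a fixed power of $\log q$. Suppose each contributing variable carries a share of order $1/s$ of the output power. Then $O(s^{L-1}\log q)$ samples, independent or from one record, suffice for exact selection. A noise-free system is then identified from exactly $M$ samples, the number needed when the variables are known. With independent samples and no condition on the coefficients, $(1+\epsilon)M$ samples give an error proportional to the noise level. For $L\ge7$ and $s\le q^{1/3}$, we also show that efficient statistical query algorithms cannot lower the selection exponent $L-1$ below $L-4$.

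## 1. Introduction

A nonlinear model with many candidate inputs is expensive to identify. The usual remedy is to discard the variables that do not contribute and fit a smaller model. Deciding which variables to discard also consumes data. The basic question is therefore how much longer an experiment must be because the contributing variables are not known in advance.

For linear systems the Lasso pays a logarithmic factor in the number of candidates [18], and there is evidence of a computational barrier at that length [10]. For polynomial systems, one can treat every monomial as a regressor. The resulting guarantees pay at least a logarithmic factor for every nonzero coefficient [12]. Cheng and Bai [6] pointed out that this ignores the structure of the problem, since the sparsity is in the variables and not in the terms. They proposed an overlap group Lasso with one group per variable. Their theory requires more samples than there are terms in the full model. Exhaustive search over subsets does use the structure, but it is not computationally feasible.

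We study the system

$$y(k)=f(x_1(k),\dots,x_q(k))+\sigma e(k),\qquad k=1,\dots,N. \tag{1}$$

Here $f$ is an unknown polynomial of degree at most $L$, and $\sigma\ge0$ is unknown. The $e(k)$ are iid standard Gaussian and independent of the inputs. The set $S=\{i:\partial_if\not\equiv0\}$ has at most $s$ elements, where $s$ is known. The regressors are Gaussian with a known, well conditioned covariance. They are either independent over $k$, or are the lags $x_i(k)=u(k-i)$ of one stationary input. In the second case (1) is a Volterra system, and $N$ counts output samples.

If $S$ were given, identification would take $M=\binom{s+L}{L}\asymp s^L$ samples. Our goal is to show that, for $L\ge3$ and $s\ge(\log q)^{4L+4}$, not knowing $S$ costs essentially no additional data.

If no contributing variable is too weak, a polynomial time algorithm finds $S$ well before there are enough data to fit the model (Theorem 2.1). Exactly $M$ noise-free samples then determine $f$ (Theorem 2.2). For independent regressors, $(1+\epsilon)M$ samples suffice with no condition on the coefficients (Theorem 2.3). Theorems 2.4 and 2.5 give lower bounds for the Lasso, the overlap group Lasso and general methods.

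## 2. Corrected derivative averaging approach

Let $U$ be the vector of all input values that occur in (1), each listed once.

**Assumption 2.1**

1) $L\ge3$ is fixed.
2) Either the vectors $x(k)$ are iid, or $x_i(k)=u(k-i)$ for a stationary sequence $u$.
3) $U$ is Gaussian with zero mean and a known covariance $\Gamma$ whose eigenvalues lie in $[1/\kappa,\kappa]$.

For lagged regressors, the eigenvalue condition holds if the input spectrum is bounded above and below. Let $\Sigma$ be the covariance of $x(k)$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, constants depend only on $L$ and $\kappa$, and $q$ exceeds such a constant. Put

$$I_i=E(\partial_if)^2,\qquad \tau_i=\frac{I_i}{Ey^2},\qquad \eta=\sqrt{\frac{\log q}{N}},\qquad \overline H=\frac1N\sum_{k=1}^NH_k .$$

The increase in the best mean square prediction error caused by deleting $x_i$ lies between $I_i/(L\kappa)$ and $\kappa I_i$. Thus $\tau_i$ measures the share of the output power due to $x_i$. We call a system *balanced* if $\tau_i\ge c_0/s$ for all $i\in S$, with $c_0>0$ fixed.

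We use three standard facts about a function $Z$ of a standard Gaussian vector, for $p\ge2$.

- **(F1)** If $Z$ is a polynomial of degree $m$, then $\|Z\|_p\le p^{m/2}\|Z\|$ [11].
- **(F2)** If $Z$ is smooth, then $\|Z-EZ\|_p\le C\sqrt p\,\||\nabla Z|\|_p$. This also holds for vector valued $Z$, with the Frobenius norm on $\nabla Z$ [17].
- **(F3)** If $Z$ is a nonzero polynomial of degree at most $m$, then $P\{|Z|\le t\|Z\|\}\le Cm\,t^{1/m}$ [4].

Let $\xi,\zeta_1,\zeta_2,\dots$ be centered and jointly Gaussian, and let $H$ be a polynomial in the $\zeta_j$. Define

$$D_\xi H=\sum_jE(\xi\zeta_j)\frac{\partial H}{\partial\zeta_j},\qquad \delta_\xi H=\xi H-D_\xi H .$$

Then $E\delta_\xi H=0$, the operators $\delta_\xi$ commute, and

$$F\,\delta_\xi H=\delta_\xi(FH)+H\,D_\xi F. \tag{2}$$

The Wick products are $W(\xi_1\cdots\xi_r)=\delta_{\xi_1}\cdots\delta_{\xi_r}1$. For white inputs, $W(x^\alpha)$ is a product of Hermite polynomials. Wick products of different degrees are orthogonal. A polynomial $G(x)$ of bounded degree satisfies

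$$G=\sum_\alpha\frac{E\partial^\alpha G}{\alpha!}W(x^\alpha),\qquad \|G\|^2\asymp\sum_\alpha(E\partial^\alpha G)^2\asymp\sum_\alpha\|\partial^\alpha G\|^2. \tag{3}$$

Indeed, $\|G\|^2=\sum_r\langle E\nabla^rG,\Sigma^{\otimes r}E\nabla^rG\rangle/r!$ [11], and the last comparison follows by applying this to each derivative. The same holds for polynomials in $(x,e)$.

Let $z_i(k)$ be the entry of $\Gamma^{-1}U$ in the position that $x_i(k)$ occupies in $U$. On functions of $(x(k),e(k))$ we then have $D_{z_i(k)}=\partial_i$ and $D_{x_i(k)}=(\Sigma\partial)_i$. Two applications of (2) give the identity on which the method rests:

$$\tfrac12E[y^2W(z_i^2)]=I_i+E[f\,\partial_i^2f]. \tag{4}$$

The left side is a single correlation. It collects all of the roughly $s^{L-1}$ coefficients that involve $x_i$, however small each one is. The last term can cancel $I_i$, but it involves only about $s^{L-2}$ coefficients, because $\partial_i^2f$ has degree at most $L-2$. We will estimate that term and subtract it.

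We first control time averages. Call each of the sequences $x_i$, $z_i$, $e$ a *signal*. The $N\times N$ covariance matrix of a signal is the identity or a principal submatrix of $\Gamma$ or $\Gamma^{-1}$, so its norm is at most $\kappa$. The covariance matrix of all signals at one time has norm at most $2\kappa$.

Below, $H=(H_k)$ denotes a sequence of polynomials in the time-$k$ values of a fixed list of at most $s+L+1$ signals. Its *size* is defined by

$$|H|_*^2=\max_k\sum_\alpha\|\partial^\alpha H_k\|^2,$$

with formal derivatives in the listed signals. For bounded degrees, the Leibniz rule and (F1) give $|FH|_*\le C|F|_*|H|_*$. If $\xi$ is a signal, the Cauchy-Schwarz inequality shows that $D_\xi$ and $\delta_\xi$, applied at each time $k$, increase the size by at most a constant factor. By (3), a fixed polynomial $G(x_S(k),e(k))$ has size of order $\|G\|$.

**Lemma 2.1** *Under Assumption 2.1, let $N\ge s(\log q)^{4L+2}$, let $H$ have degree at most $2L+1$, and let $\xi$ be a signal. Each of the following holds with probability at least $1-q^{-L-3}$:*

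$$|\overline H-E\overline H|\le C\sqrt s\,\eta\,|H|_*, \tag{5}$$

$$|\overline{\delta_\xi H}|\le C\eta\,|H|_*. \tag{6}$$

**Proof:** Take $|H|_*=1$ and $p=(L+3)\log q$. By Markov's inequality it suffices to prove the bounds in $L^p$. Write all signals as linear functions of one standard Gaussian vector $\omega$. The covariance bound for each signal and the Cauchy-Schwarz inequality over the list give

$$|\nabla_\omega\overline H|^2\le\frac{Cs}{N}\,\overline{\textstyle\sum_j(\partial_jH)^2}. \tag{7}$$

The sequence $G=H^2+\sum_j(\partial_jH)^2$ has bounded size and degree at most $4L+2$. Applying (7) to $G$ and using (F2) gives $\operatorname{Var}\overline G\le Cs/N$. By (F1),

$$\|\overline G\|_p\le C+Cp^{2L+1}\sqrt{s/N}\le C. \tag{8}$$

Now (5) follows from (F2), (7) and (8).

For (6), write $\xi(k)=\langle a_k,\omega\rangle$ and $V=N^{-1}\sum_kH_ka_k$. Then

$$\overline{\delta_\xi H}=\delta(V):=\langle V,\omega\rangle-\operatorname{div}V,\qquad |V|^2\le\kappa\,\overline{H^2}/N .$$

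We use the rotation argument of [17]. Let $\omega'$ be an independent copy of $\omega$. Put $r'=\sqrt{1-r^2}$ and $V_r(\omega)=E[V(r\omega+r'\omega')\mid\omega]$. Integration by parts in $\omega'$ gives

$$r'\,\delta(V_r)=E\big[\langle V(r\omega+r'\omega'),\,r'\omega-r\omega'\rangle\mid\omega\big].$$

The two rotated vectors are independent and standard Gaussian. Hence $\|\delta(V_r)\|_p\le2\sqrt p\,\||V|\|_p$ for $0\le r\le1/2$.

The part of $V$ of Hermite degree $j$ is multiplied by $r^j$ in $V_r$. So $\delta(V_r)$ is a polynomial in $r$ of degree at most $2L+1$. Lagrange interpolation from fixed nodes in $[0,1/2]$ to $r=1$ gives $\|\delta(V)\|_p\le C\sqrt p\,\||V|\|_p$. By (8), this is at most $C\eta$. ∎

For $F$ and $H$ of bounded size and of the degrees used below, repeated use of (2) and (6) gives

$$\overline{F\,\delta_{\xi_1}\cdots\delta_{\xi_r}H}=\overline{H\,D_{\xi_1}\cdots D_{\xi_r}F}+O(\eta). \tag{9}$$

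The algorithm uses two constants $A$ and $A'$, which are fixed in the proof.

**Algorithm 1 (selection):**

Step 0: Scale the outputs so that $\overline{y^2}=1$. If they all vanish, return the empty set.

Step 1: For every $i$ and every multi-index $\gamma$ of order at most $L-2$, compute

$$b_\gamma=\overline{yW(z^\gamma)},\qquad b_{i,\gamma}=\overline{yW(z_i^2z^\gamma)},\qquad c_{i,\gamma}=\overline{yW(z_i^2x^\gamma)} .$$

Step 2: For every $i$, compute

$$\hat I_i=\tfrac12\overline{y^2W(z_i^2)}-\sum_{\gamma:\,|b_\gamma|>A\eta}\frac{b_\gamma c_{i,\gamma}}{\gamma!}.$$

Step 3: Return the set $\hat S$ of those $i$ for which $\max_\gamma|b_{i,\gamma}|>A\eta$ or $\hat I_i>A'(\eta+s^{L-2}\eta^2)$.

Once $\Gamma^{-1}$ and $\Gamma^{-1}U$ are available, this takes $O(Nq^{L-1})$ arithmetic operations.

**Theorem 2.1** *Consider the system (1) under Assumption 2.1, with $N\ge s(\log q)^{4L+2}$. With probability at least $1-q^{-2}$, Algorithm 1 satisfies*

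$$\{i:\tau_i\ge C(\eta+s^{L-2}\eta^2)\}\subset\hat S\subset S. \tag{10}$$

*In particular, $\hat S=S$ if $\tau_i\ge\tau$ on $S$ and*

$$N\ge C\Big(\frac{s^{L-2}}{\tau}+\frac1{\tau^2}\Big)\log q .$$

*For a balanced system with $s\ge(\log q)^{4L+4}$, a length $O(s^{L-1}\log q)=o(M)$ suffices.*

**Proof:** We may assume $Ey^2=1$. We apply Lemma 2.1 to $O(q^{L-1})$ polynomials, none of which depends on the data, and work on the event that all these bounds hold. Its probability is at least $1-q^{-2}$.

Since $\sqrt s\,\eta$ is small, (5) gives $1/2\le\overline{y^2}\le2$. Step 0 therefore amounts to changing the thresholds by factors between $1/2$ and $2$, which affects only constants.

By (9),

$$b_\gamma=\overline{\partial^\gamma y}+O(\eta),\quad b_{i,\gamma}=\overline{\partial^\gamma\partial_i^2f}+O(\eta),\quad c_{i,\gamma}=\overline{(\Sigma\partial)^\gamma\partial_i^2f}+O(\eta). \tag{11}$$

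Thus $b_\gamma=O(\eta)$ if $\gamma$ involves a variable outside $S$, and $b_{i,\gamma}=O(\eta)$ if $i\notin S$. Choose $A$ so that none of these exceeds its threshold.

Let $\mathcal A$ be the set of multi-indices of order at most $L-2$ supported in $S$, and put $\rho^2=s^{L-2}\eta^2$. Then $|\mathcal A|\eta^2\le C\rho^2$. Because $L\ge3$, we also have $s\eta^2\le\rho^2$. From (11), (5) and (3),

$$\sum_{\gamma\in\mathcal A}(b_\gamma-E\partial^\gamma f)^2\le C|\mathcal A|\eta^2+Cs\eta^2\sum_\gamma\|\partial^\gamma y\|^2\le C\rho^2. \tag{12}$$

In the same way, for every $i$,

$$\sum_{\gamma\in\mathcal A}(b_{i,\gamma}-E\partial^\gamma\partial_i^2f)^2\le C\rho^2. \tag{13}$$

Define

$$f_0=\sum_{\gamma\in\mathcal A}\frac{E\partial^\gamma f}{\gamma!}W(x^\gamma),\qquad g=\sum_{|b_\gamma|>A\eta}\frac{b_\gamma}{\gamma!}W(x^\gamma).$$

Only indices in $\mathcal A$ occur in $g$, and thresholding changes each coefficient by $O(\eta)$. By (12), the coefficient vector of $g-f_0$ has Euclidean norm $O(\rho)$.

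Now let $i$ be any index with $\max_\gamma|b_{i,\gamma}|\le A\eta$. This includes every $i\notin S$. By (13) and (3),

$$\|\partial_i^2f\|\le C\rho. \tag{14}$$

By (11), (5), (3) and the bound on $\Sigma$,

$$\sum_{\gamma\in\mathcal A}c_{i,\gamma}^2\le C\sum_\gamma\|(\Sigma\partial)^\gamma\partial_i^2f\|^2+C\rho^2\le C\rho^2. \tag{15}$$

Consider the linear functional $\Lambda_i(h)=\overline{y\,\delta_{z_i}^2h}$. It satisfies $\Lambda_i(W(x^\gamma))=c_{i,\gamma}$, so

$$\hat I_i=\tfrac12\overline{y^2\delta_{z_i}^21}-\Lambda_i(f_0)-\Lambda_i(g-f_0).$$

The last term is $O(\rho^2)$ by (15) and the Cauchy-Schwarz inequality. This step is deterministic, so it does not matter that $g$ depends on the data. Applying (9) to the first two terms gives

$$\hat I_i=\overline{(\partial_if)^2}+\overline{(y-f_0)\,\partial_i^2f}+O(\eta+\rho^2).$$

The variable $y-f_0$ is orthogonal to every polynomial in $x$ of degree at most $L-2$, so the second average has mean zero. By (5) and (14), its absolute value is at most $C\sqrt s\,\eta\rho\le C\rho^2$. By (5), the first average lies between $I_i/2$ and $2I_i$. Hence

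$$\tfrac12I_i-C(\eta+\rho^2)\le\hat I_i\le2I_i+C(\eta+\rho^2).$$

For $A'$ large enough, no $i\notin S$ is selected. An index with $I_i$ above a sufficiently large multiple of $\eta+\rho^2$ either passes the first test of Step 3 or, by the last display, passes the second. ∎

Selection therefore ends before identification can begin. This has the following consequence.

**Theorem 2.2** *Under Assumption 2.1, let $s\ge(\log q)^{4L+4}$, $\sigma=0$, and $\tau_i\ge s^{-4/3}$ for all $i\in S$. With $N=M$, Algorithm 1 followed by least squares on the selected variables returns $f$ exactly, with probability at least $1-q^{-2}$. No method achieves this for all such systems with $N<M$, even if $S$ is given.*

**Proof:** At $N=M$, the threshold in (10) is

$$O\big(s^{-3/2}\sqrt{\log q}+s^{-2}\log q\big)=o(s^{-4/3}).$$

So $\hat S=S$. It remains to show that the regression matrix on $S$ has full column rank almost surely. Its minors are polynomials in $U$, and $U$ has a density. It is therefore enough to find one input that gives full rank. For independent regressors this follows from the linear independence of the monomials.

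For lagged regressors, take $u(k)=\sum_{j\le|S|}\pi_j^k$ with distinct primes $\pi_j$. Then $x_S(k)$ is the image of $(\pi_j^k)_j$ under the generalized Vandermonde matrix $(\pi_j^{-i})_{i\in S,j}$, which is invertible. In these coordinates, a polynomial vanishing at $x_S(1),\dots,x_S(M)$ gives

$$\sum_\alpha a_\alpha(\pi^\alpha)^k=0,\qquad k=1,\dots,M.$$

There are at most $M$ numbers $\pi^\alpha$, and they are distinct. Hence all $a_\alpha$ vanish.

Finally, a neighborhood of $x_1+\dots+x_s$ in the $M$-dimensional coefficient space satisfies the hypotheses. Draw $f$ uniformly from it. If $N<M$, the conditional law of $f$ given the data has no atoms, so exact recovery has probability zero. ∎

Some remarks on these results and on earlier work are in order.

- The rank argument shows that, for $N\le M$, *every* set of $s$ variables fits the data exactly. Comparing residuals cannot distinguish such sets at these lengths, even by exhaustive search.
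- Correlating the squared output with functions of one input is a known idea. Fan, Kong, Li and Lv [8, Proposition 1] have (4) for white inputs and pairwise interaction models, where $\partial_i^2f=0$. Andoni et al. [1] use such correlations to learn polynomials with few terms. Chen and Meka [5] use nonlinear functions of the output to learn polynomials of a fixed number of directions. What is added here is the correction in Step 2, which covers all polynomials at a length below $M$.
- The statistics $b_\gamma$ are the cross-correlations of Lee and Schetzen [15]. Averaged first derivatives were used for variable selection in [2].
- Quadratic functionals can be estimated from fewer samples than there are parameters [14], and they underlie the selection theory of [7]. Applied directly here, they require either a search over subsets or a length that grows as a power of $q$.

We next remove the condition on the $\tau_i$. The idea is to subtract a fitted model and select again. There may be $s$ different scales of importance, so the batch sizes follow a universal schedule in the spirit of [16]. Fix $0<\epsilon\le1$.

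**Algorithm 2 (identification):**

Step 0: Set aside $N_0=\lceil(1+\epsilon/2)M\rceil$ samples. For a set $T$, let $\hat f_T$ be the least squares fit on these samples among polynomials of degree at most $L$ in $x_T$. Set $T=\emptyset$.

Step 1: For $t=1,\dots,12s$, let $\nu_t$ be the largest power of two dividing $t$. Run Algorithm 1 on $\lceil\nu_ts^{L-2}(\log q)^{4L+2}\rceil$ fresh samples, with outputs $y-\hat f_T(x)$. Add the selected variables to $T$, and abort if $|T|>s$.

Step 2: Return $T$ and $\hat f_T$.

**Theorem 2.3** *Under Assumption 2.1, let the regressors be independent over $k$, let $s\ge(\log q)^{4L+4}$, and let $q$ be large in terms of $\epsilon$. Algorithm 2 uses at most $(1+\epsilon)M$ samples and a number of arithmetic operations polynomial in $q$. For every $f$ and $\sigma$ in (1), with probability at least $1-C/q$,*

$$\{i\in S:I_i\ge2\sigma^2/s\}\subset T\subset S,\qquad \|\hat f_T-f\|\le C_\epsilon\,\sigma .$$

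*In particular, $T=S$ and $\hat f_T=f$ when $\sigma=0$.*

**Proof:** Since $\sum_t\nu_t\le12s\log_2(24s)$, Step 1 uses $O(s^{L-1}(\log q)^{4L+3})=o(M)$ samples. There are $O(s)$ least squares fits and calls to Algorithm 1, so the operation count is polynomial.

(1) We first show that, with probability at least $1-e^{-M}$, the samples of Step 0 satisfy

$$\overline{h^2}\ge c_\epsilon\|h\|^2\quad\text{for all polynomials }h(x_S)\text{ of degree at most }L. \tag{16}$$

We use double sampling as in [13]. Let $n=\lceil(1+\epsilon/4)M\rceil$ and let $K$ be a large integer. By (F3), there is $a>0$ such that $P\{|h|\le a\}\le1/K$ whenever $\|h\|=1$.

Draw $Kn$ points, and suppose some unit $h$ has $|h|\le a$ at the first $n$. By Markov's inequality, with conditional probability at least $1/2$ it has $|h|\le a$ at no more than $3n$ points in total.

The number of subsets of the sample of the form $\{|h|\le a\}$ is at most the number of faces in an arrangement of $2Kn$ hyperplanes in $\mathbb R^M$. This is at most

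$$\sum_{j\le M}2^j\binom{2Kn}{j}\le(4eKn/M)^M.$$

Under a random ordering, a given subset of at most $3n$ points contains the first $n$ with probability at most $(3/K)^n$. So the supposed event has probability at most $2(4eKn/M)^M(3/K)^n$.

A union bound over the $n$-point subsets of the $N_0$ samples gives $C^MK^{-\epsilon M/4}$, which is at most $e^{-M}$ for large $K$. Outside this event, every unit $h$ has $|h|>a$ at more than $N_0-n$ samples. This proves (16).

(2) There are at most $s+1$ level sets $R=\{i\in S:I_i\ge\theta\}$. For each of them, $f_R=E[f\mid x_R]$ is a polynomial of degree at most $L$. The Gaussian Poincaré inequality, applied conditionally on $x_R$, gives $\|f-f_R\|^2\le\kappa\sum_{i\notin R}I_i$.

By (5), we may assume that $\overline{(f-f_R)^2}\le2\|f-f_R\|^2$ for all these $R$, and that $\overline{e^2}\le2$. Least squares is an orthogonal projection in the empirical norm. With (16), it follows that

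$$\|\hat f_T-f\|^2\le C_\epsilon\Big(\sigma^2+\sum_{i\notin R}I_i\Big)\quad\text{whenever }R\subset T\subset S. \tag{17}$$

(3) Each batch in Step 1 is independent of the past. As long as $T\subset S$, Theorem 2.1 applies to the system $f-\hat f_T$. Outside an event of probability $12s/q^2$, all its conclusions hold, and so $T\subset S$ throughout.

Let $B_m=\{i:2^m\le I_i<2^{m+1}\}$. Consider the integers $m$ with $B_m\ne\emptyset$ and $2^m\ge\sigma^2/s$, and put

$$n_m=2^{-m}\Big(\sigma^2+\sum_{I_i<2^{m+1}}I_i\Big)\ge1 .$$

Summing geometric series gives $\sum_mn_m\le2s+4s=6s$. Take these $m$ in decreasing order. Let $t_m$ be the first time after the previously chosen one at which $\nu_t\ge n_m$. The wait is at most $2n_m$, so every $t_m\le12s$.

We claim that $B_m\subset T$ after time $t_m$. By induction, $T$ already contains $\{i:I_i\ge2^{m+1}\}$. By (17), the residual output has power at most $C_\epsilon2^mn_m$. For $i\in B_m\setminus T$ we have $\partial_i(f-\hat f_T)=\partial_if$, so the share of $x_i$ in the residual is at least $1/(C_\epsilon\nu_{t_m})$.

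Since $\nu_t\le12s\le12s^{L-2}$, the threshold in (10) for this batch is $O(1/(\nu_{t_m}\log q))$. Hence $i$ is selected, which proves the claim.

At the end, $T$ contains $R=\{i\in S:I_i\ge2\sigma^2/s\}$. The error bound follows from (17). ∎

We now compare with penalized least squares. Let $Y$ be the output vector, and let $\Phi$ be the regression matrix of the nonconstant orthonormal Hermite products of degree at most $L$. Consider

$$\min_\beta\ \tfrac12|Y-\Phi\beta|^2+\lambda\,\Omega(\beta). \tag{18}$$

The Lasso has $\Omega(\beta)=\sum_\alpha|\beta_\alpha|$. The overlap group Lasso with equal weights has $\Omega(\beta)=\sum_i(\sum_{\alpha_i>0}\beta_\alpha^2)^{1/2}$. The adaptive weights of [6] come from the full least squares fit, which already requires order $q^L$ samples.

**Theorem 2.4** *Let the regressors be independent with identity covariance, and let $\sigma\le1$. Consider the balanced system*

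$$f=\binom sL^{-1/2}\sum_{i_1<\dots<i_L\le s}x_{i_1}\cdots x_{i_L}.$$

*Let $s$ be large, $N\ge s^2$, and $q\ge s^C$ for a sufficiently large $C$. Suppose that, for some deterministic $\lambda>0$, with probability at least $1/2$ a minimizer of (18) involves exactly the variables in $S$. Then $N\ge cs^L\log q$ for the Lasso, and $N\ge cq^{L-1}$ for the overlap group Lasso with equal weights.*

**Proof:** As in [18], we use the problem restricted to $S$. Let $\Phi_S$ contain the columns that involve only variables in $S$, and let $\Phi_0$ contain those that involve none. Put

$$\mathcal B=\{\theta:\langle\theta,\Phi_S\beta\rangle\le\Omega(\beta)\text{ for all }\beta\},\qquad \lambda_0=\sup_{\beta\ne0}\frac{\langle Y,\Phi_S\beta\rangle}{\Omega(\beta)} .$$

By duality, the residual of the restricted problem is $\lambda\theta$, where $\theta$ is the projection of $Y/\lambda$ onto $\mathcal B$. It is independent of $\Phi_0$.

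A nonzero minimizer requires $t=\lambda_0/\lambda\ge1$. Since $\theta_0=Y/\lambda_0\in\mathcal B$, we have $\langle t\theta_0-\theta,\theta_0-\theta\rangle\le0$. This implies $(|\theta|-|\theta_0|)(|\theta|-t|\theta_0|)\le0$, so $|\theta|\ge|\theta_0|$.

Optimality in the full problem requires $\langle\theta,\Phi_0\beta\rangle\le\Omega(\beta)$ for all $\beta$. With $n=\theta/|\theta|$, success therefore implies

$$\sup_{\beta\ne0}\frac{\langle n,\Phi_0\beta\rangle}{\Omega(\beta)}\le\frac{\lambda_0}{|Y|}. \tag{19}$$

Also $|Y|^2\ge N/2$ with probability tending to one.

For the Lasso, the linear columns alone make the left side of (19) at least $\sqrt{\log q}$, with probability tending to one. Apply (9) and (5) with $s$ in place of $q$, and note that $\|\partial^\alpha f\|\le Cs^{-1/2}$ for $\alpha\ne0$. This gives $\lambda_0\le C(Ns^{-L/2}+\sqrt{N\log s})$ with probability tending to one. Hence $\log q\le C(N/s^L+\log s)$.

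For the overlap group Lasso, $|\beta|\le\Omega(\beta)\le\sqrt{Lq}\,|\beta|$. So (19) gives

$$\frac{|\Phi_0^Tn|^2}{Lq}\le\frac{|\Phi_S^TY|^2}{|Y|^2}.$$

Given $n$, the mean of $|\Phi_0^Tn|^2$ is the number of columns of $\Phi_0$. By (F3), it exceeds $cq^L$ with probability at least $0.9$. Moreover $E|\Phi_S^TY|^2\le N^2+CNM$. Markov's inequality now gives $q^{L-1}\le C(N+M)$, and the claim follows from $q\ge s^C$. ∎

It is natural to hope that (4) could be pushed to a length $s^{O(1)}\log q$, with an exponent independent of $L$. The last theorem shows that this is impossible.

A *statistical query algorithm* submits functions $\psi(x,y)\in[-1,1]$ and receives $E\psi$ with an arbitrary error no larger than a given tolerance. This models methods that use the data through averages. A sample of length $N$ corresponds to a tolerance of about $N^{-1/2}$.

**Theorem 2.5** *Let $L\ge7$, $d=L-4$, $\sigma=1$ and $s\le q^{1/3}$. Let the regressors be independent with identity covariance, and fix $\beta,\epsilon>0$. For a sufficiently small $c_0$ and large $s$, neither of the following recovers $S$ with probability at least $1/2$ for every balanced system:*

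1) *any method that uses $N\le cs^{d/2}$ samples;*
2) *any statistical query algorithm that makes at most $q^\beta$ queries of tolerance $s^{2\epsilon-d/2}$.*

**Proof:** We construct a random polynomial on $\mathbb R^s$ whose variance is almost the same at all typical inputs. In this proof, constants may also depend on fixed moment orders and on $\beta$ and $\epsilon$.

*Construction.* Put $r=|x|^2/s$ and $w=r-1$. Let $Y_\ell$ be independent, centered, rotation invariant Gaussian random homogeneous harmonic polynomials of degree $\ell$, normalized so that $Y_\ell(x)$ has variance $r^\ell$. The addition formula and Laplace's integral for Gegenbauer polynomials give

$$|\operatorname{Cov}(Y_\ell(x),Y_\ell(x'))|\le C\big(|\langle x,x'\rangle|/s+\sqrt{rr'/s}\big)^\ell. \tag{20}$$

Extend $W$ linearly. Then $W(r^aY_\ell)=p_{\ell,a}(w)Y_\ell$, where the $p_{\ell,a}$ are the rescaled monic Laguerre polynomials given by $p_{\ell,0}=1$ and

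$$p_{\ell,a+1}=\Big(w-\frac{4a+2\ell}{s}\Big)p_{\ell,a}-\frac{2a(s+2a+2\ell-2)}{s^2}\,p_{\ell,a-1}.$$

Thus $p_{\ell,a}(w)$ is polynomial in $1/s$ and equals $w^a$ at $1/s=0$. Its $L^p$ norm is $O(s^{-a/2})$.

Let $n=\lfloor d/2\rfloor$. For quadratics $Q_0,\dots,Q_n$, define

$$h=\sum_{j=0}^nr^jQ_j(r)\,Y_{d-2j},\qquad f=W(h).$$

The degree of $f$ is at most $d+4=L$. Write $f(x)=\langle\omega,F(x)\rangle$ with $\omega$ standard Gaussian. Put $K(x,x')=\langle F(x),F(x')\rangle$ and $V=K(x,x)$. Then $V$ is a polynomial in $w$, and at $1/s=0$ it equals

$$\sum_j(1+w)^{d-2j}w^{2j}Q_j(w)^2 .$$

Set $R_0=1$. Given a polynomial $R_j$ with $R_j(0)=1$, let $Q_j$ be the quadratic Taylor polynomial at zero of

$$\big((R_j(w)-w^2)/(1+w)^{d-2j}\big)^{1/2}.$$

Then $R_j-(1+w)^{d-2j}Q_j^2=w^2R_{j+1}$ for a polynomial with $R_{j+1}(0)=1$. The sum telescopes, so $V-1$ is divisible by $w^{2n+2}$ at $1/s=0$.

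For $a=0,1$, the derivative of this sum with respect to the coefficient of $w^a$ in $Q_j$ is $2w^{2j+a}$ plus higher powers. The Jacobian of the first $2n+2$ coefficients of $V$ is therefore triangular and invertible. By the implicit function theorem, changing the $Q_j$ by $O(1/s)$ preserves the divisibility for all large $s$. We make this change.

*Three estimates.* Fix an integer $B>6(\beta+d)$, and let $|J|\le B$. Let $x,x'$ be standard Gaussian vectors that agree on $J$ and are otherwise independent. In every fixed $L^p$ norm,

$$V-1,\qquad K(x,x'),\qquad \big|E[F(x)\mid x_J]\big|\qquad\text{are all }O(s^{-d/2}). \tag{21}$$

The first bound follows from the divisibility. For the second, (20) bounds the $j$th term of $K$ by $O(s^{-j}s^{-(d-2j)/2})$. For the third, $E[f\mid x_J]=W(h(x_J,0))$. The polynomial $h(x_J,0)$ has boundedly many variables, and its variance over $\omega$ is $r^d\sum_jQ_j(r)^2$ with $r=|x_J|^2/s$. So each of its coefficients has variance $O(s^{-d})$.

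*Balance.* The quantity $\|\partial_iY_d\|^2$ is a positive semidefinite quadratic form in $\omega$. By symmetry its mean is of order $1/s$. Its matrix has norm $O(s^{-d})$, because the harmonics of degree $d$ have dimension of order $s^d$. By Chebyshev's inequality it is below half its mean with probability $O(s^{1-d})=O(s^{-2})$.

The remainder $f-Q_0(0)Y_d$ has expected squared norm $O(1/s)$. By symmetry and (F1), the squared norm of its $i$th derivative has second moment $O(s^{-4})$. A union bound now gives $I_i\ge c/s$ for all $i\le s$, with probability tending to one. Also $E\|f\|^2\le2$. So with probability at least $0.9$ the system is balanced and $\|f\|\le C$.

*Part 1).* Place the random $f$ on a uniformly random set $S$. Given $S$ and the inputs, the output is Gaussian with covariance $\mathrm{Id}+\mathbf K$, where $\mathbf K_{kl}=K(x_S(k),x_S(l))$. Its Kullback-Leibler divergence from $\mathcal N(0,2\,\mathrm{Id})$ is at most $C\|\mathbf K-\mathrm{Id}\|_F^2$. By (21), this has mean $O(N^2s^{-d})$.

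For small $c$, the data are thus within total variation distance $0.1$ of a law that does not depend on $S$. The average success probability is at most $0.1+o(1)$, and it remains below $1/2$ after conditioning on balance.

*Part 2).* Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For $|J|\le B$, put

$$Z_J(x_J,y)=E[\varphi_1(y-f(x))\mid x_J]-\varphi_2(y).$$

Regard this as a function of $\omega$. Since $E_\omega\varphi_1(y-f(x))=\varphi_{1+V}(y)$, we have, uniformly in $y$,

$$\begin{aligned}
|E_\omega Z_J|&\le C\,E\big[|V-1|\mid x_J\big],\\
|E_\omega\nabla Z_J|&\le C\big|E[F\mid x_J]\big|+C\,E\big[|V-1|\sqrt V\mid x_J\big],\\
\|\nabla^2Z_J\|_F^2&\le C\,E\big[K(x,x')^2\mid x_J\big].
\end{aligned}$$

Two applications of (F2), followed by (21), give $E_{\omega,x_J}|Z_J|^p\le C_ps^{-pd/2}$.

Let $\mathcal H$ be the $L^2$ space of the Gaussian measure in $x$ times Lebesgue measure on $|y|\le s^\epsilon$. Take $p$ large and use a union bound over $J$. We can then fix a balanced $f$ with $\|f\|\le C$ and $\|Z_J\|_{\mathcal H}\le s^{\epsilon-d/2}$ for all $|J|\le B$.

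We finish with the correlation argument of [9]. Two random $s$-subsets share more than $B$ elements with probability at most $q^{-(B+1)/3}$. So there are $\lfloor q^{B/6}\rfloor$ sets $S$ with pairwise intersections of size at most $B$.

The functions $\Delta_S=\varphi_1(y-f(x_S))-\varphi_2(y)$ have bounded norm in $\mathcal H$. Conditioning on the shared variables gives $|\langle\Delta_S,\Delta_{S'}\rangle_{\mathcal H}|\le s^{2\epsilon-d}$ for distinct sets in the family.

Let $E_0$ refer to an output $y\sim\mathcal N(0,2)$ independent of $x$, and let $\theta=s^{2\epsilon-d/2}$. By (F1), the event $|y|>s^\epsilon$ has probability smaller than any fixed negative power of $s$. If $E_S\psi-E_0\psi>\theta$ for $m$ of the sets, then

$$m\theta/2\le\Big\langle\psi,\sum\Delta_S\Big\rangle_{\mathcal H}\le\sqrt{2s^\epsilon}\,\big(C\sqrt m+ms^{\epsilon-d/2}\big).$$

This forces $m\le s^d$ for large $s$, and the same holds for $-\psi$.

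Answering every query by $E_0\psi$ is therefore valid for all but $2s^dq^\beta$ sets, a vanishing fraction of the family. With these answers, the output of the algorithm does not depend on $S$. Randomized algorithms are covered by conditioning on their random choices. ∎

We add two remarks.

- The tolerance in part 2) corresponds to a length $s^{L-4-4\epsilon}$. In this sense the exponent $L-1$ of Theorem 2.1 is within 3 of the best possible for every $L\ge7$.
- For balanced cubic systems, Theorem 2.1 gives $s^2\log q$. This is already the order used by efficient methods for the special case $f=(a^Tx)^2$ with $a$ sparse [3].

## 3. An illustrative example

The following values are computed analytically, not simulated. They show why Step 2 is needed. Take white inputs, $\sigma\le1$, $a=s^{-1/2}$, and

$$g_1=(s-1)^{-1/2}\sum_{j=2}^sx_j,\qquad g_2=\binom{s-1}{2}^{-1/2}\sum_{2\le j<l\le s}x_jx_l .$$

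Consider the balanced cubic system

$$f=g_1+a\,x_1g_2-\frac{a^2}{2}(x_1^2-1)g_1 .$$

Here $\partial_1f=ag_2-a^2x_1g_1$ and $\partial_1^2f=-a^2g_1$. Hence $I_1=a^2+a^4$ and $E[f\partial_1^2f]=-a^2$. The two terms on the right of (4) nearly cancel.

The table lists three statistics that could reveal $x_1$, with the length at which each reaches the noise level $\eta$.

| Statistic | Population value | Length |
|---|---|---|
| Largest Hermite coefficient involving $x_1$ | order $s^{-3/2}$ | $s^3\log q$ |
| Uncorrected correlation $\frac12E[y^2(x_1^2-1)]$ | $s^{-2}$ | $s^4\log q$ |
| Corrected statistic $\hat I_1$ | $s^{-1}+s^{-2}$ | $s^2\log q$ |

At $N\asymp s^2\log q$, each correlation $c_{1,\gamma}$ used in the correction is buried in noise. Their weighted sum is nevertheless accurate. The model has about $s^3/6$ coefficients, so for $s\gg\log q$ only the corrected statistic responds before the model can be fitted.

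## 4. Concluding remarks

For polynomial systems of degree at least three with known, well conditioned Gaussian inputs and $s\ge(\log q)^{4L+4}$, sparsity in the variables can be used fully and in polynomial time. A balanced system reveals its variables after $o(M)$ samples, even from one record with correlated lags. Without noise, it is identified at the same length as when the variables are known. With independent samples, the same holds for arbitrary coefficients up to a factor $1+\epsilon$.

The results have limits. They are asymptotic, and the constants and logarithmic powers have not been optimized. They do not cover unknown input laws or past outputs as regressors, and they do not give a length of order $s^2$ for quadratic systems. Theorem 2.3 is proved only for independent regressors. Extending it to one record remains open, as does finding the exact selection exponent between $L-4$ and $L-1$.
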